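\documentclass[12pt,a4paper]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Db}{\mathbb{D}}
\newcommand{\EV}{\mathcal{EV}}
\renewcommand{\vec}{\bm}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\|{#1}\|_{\infty}}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Sample sizes for testing extreme-value dependence\\ in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of independent observations needed to test whether a $d$-dimensional copula is of the extreme-value type is determined, for unknown continuous margins and alternatives at uniform distance more than $\varepsilon$ from the null hypothesis. For small $\varepsilon$, it is of order $d/\varepsilon^2$. For the weaker hypothesis of max-stability with one fixed exponent $r>1$, it is of order $d^2/\varepsilon^2$, the extra factor being due to the unknown margins. The supremum over $r\in[1,2]$ of the max-stability processes of \cite{KSY11}, used with a nonrandom critical value, falls in between: for fixed $\varepsilon$, its threshold is $d\log^2 d$. This rests on a quantitative form of the max-stability characterization. A copula that is max-stable for $r\in[1,2]$ up to a uniform error $o(1/\log d)$ is close to an extreme-value copula, and the order $1/\log d$ is sharp. Finally, max-stability of all $k$-variate margins is shown to force closeness to an extreme-value copula, as $d\to\infty$, if and only if $k/\sqrt d\to\infty$.
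\end{abstract}

\section{Introduction}

Consider independent copies $\vec X_1,\dots,\vec X_n$ of a random vector of dimension $d\geq2$ whose marginal distribution functions (c.d.f.s) $F_1,\dots,F_d$ are continuous but unknown, and let $C$ be its copula. Write $\vec u^r=(u_1^r,\dots,u_d^r)$. The copula $C$ belongs to the class $\EV$ of {\em extreme-value} copulas exactly when
$$
H_{0,r}:\quad \{C(\vec u^{1/r})\}^r=C(\vec u)\qquad\forall\,\vec u\in[0,1]^d
$$
holds for every $r>1$. These copulas are the standard models for componentwise maxima \citep{GudSeg10}. In spatial applications, $d$ is the number of sites and need not be small compared with $n$.

Bivariate tests of $H_0:C\in\EV$ go back to \cite{GKR98}, and were developed further by \cite{BGN09}, \cite{KojYan10} and \cite{BDV11}, among others. For general $d$, \cite{KSY11} proposed to work with the processes
$$
\Db_{r,n}(\vec u)=\sqrt n\left[\{C_n(\vec u^{1/r})\}^r-C_n(\vec u)\right],\qquad \vec u\in[0,1]^d,
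$$
where $C_n$ is the empirical copula. Another multivariate test is due to \cite{BBD13}, and a survey is given by \cite{BucKoj14}. As far as we know, the theory of all these tests keeps $d$ fixed. In their simulations for $2\leq d\leq5$, \cite{KSY11} saw the power grow with $d$. They suggested that departures from max-stability might become easier to detect in higher dimensions, because more bivariate margins have to be max-stable.

The purpose of this paper is to find out how many observations are needed to test $H_0$ and $H_{0,r}$ in dimension $d$, and whether the processes $\Db_{r,n}$ make full use of them. Against all alternatives beyond a small fixed uniform distance, the answer is of order $d$ for $H_0$, but of order $d^2$ for the seemingly simpler hypothesis $H_{0,r}$. A Kolmogorov--Smirnov test of $H_0$ built from $\Db_{r,n}$, $1\leq r\leq2$, with a nonrandom critical value, needs a number of order $d\log^2d$. The main step towards the last result is a bound on the distance from an approximately max-stable copula to $\EV$ in which the dimension enters only through its logarithm.

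Section~\ref{empirical} deals with the accuracy of the empirical copula when $d$ is large. The optimal separation rates are given in Section~\ref{rates}, and tests based on $\Db_{r,n}$ are studied in Section~\ref{process}. The fifth section determines how much can be learned from lower-dimensional margins, and the last one discusses the scope of the results. The proofs are gathered in three appendices.

Some notation is needed. Let $\EV_r$, $r>1$, be the set of copulas satisfying $H_{0,r}$. As $H_{0,1}$ is void, we use the index $1$ for $H_0$ and put $\EV_1=\EV$. For $G:[0,1]^d\to[0,1]$, let
$$
\rho_r(G)=\inf_{C^*\in\EV_r}\norm{G-C^*},\qquad \rho=\rho_1,\qquad
\Delta(G)=\sup_{1\leq r\leq2}\ \sup_{\vec u\in[0,1]^d}\left|\{G(\vec u)\}^r-G(\vec u^r)\right|,
$$
where $\norm{\cdot}$ is the uniform norm. Maxima ($\vee$), minima ($\wedge$) and exponentials of vectors are taken componentwise, and $t_+$ and $t_-$ are the positive and negative parts of $t$. The letters $c$ and $K$ stand for positive constants that may change from one occurrence to the next. They are universal unless stated otherwise, and never depend on $n$, $d$ or $C$.

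\section{The empirical copula in high dimensions}
\label{empirical}

With $R_{ij}$ the rank of $X_{ij}$ in the $j$th component sample, put $\hat U_{ij}=R_{ij}/(n+1)$ and $C_n(\vec u)=n^{-1}\sum_{i=1}^n\1(\vec{\hat U}_i\leq\vec u)$. For growing $d$, the margins of $C_n$ of fixed dimension were studied by \cite{BucPak24}. We need instead a bound on the whole of $[0,1]^d$. The following one is proved in Appendix~\ref{appA}.

\begin{prop}
\label{accuracy}
For every copula $C$, we have $\E\norm{C_n-C}\leq Kd/\sqrt n$. Moreover,
$$
\norm{C_n-C}\leq\min\{\Delta(C),\Delta(C_n)\}+\zeta_n,
$$
where $\zeta_n\geq0$ is a random variable such that $\E\zeta_n\leq K\sqrt{d/n}$.
\end{prop}

We shall see that no estimator improves on the rate $d/\sqrt n$ over all copulas. Under max-stability, by contrast, the empirical copula attains the rate $\sqrt{d/n}$ of an ordinary empirical c.d.f.

Two elementary facts will be used repeatedly:
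\begin{equation}
\label{elem}
|\Delta(G)-\Delta(G')|\leq3\norm{G-G'},\qquad 0\leq t-t^r\leq r-1\quad(0\leq t\leq1,\ r\geq1).
\end{equation}
If $C^*\in\EV_r$ with $r>1$, and $r^k\leq s\leq r^{k+1}$ for an integer $k$, then both $C^*(\vec u^s)$ and $\{C^*(\vec u)\}^s$ lie between $t^r$ and $t=\{C^*(\vec u)\}^{r^k}$. Hence $\Delta(C^*)\leq r-1$, and
\begin{equation}
\label{Drho}
\Delta(G)\leq3\rho_r(G)+r-1,\qquad r\geq1.
\end{equation}

\section{Optimal separation rates}
\label{rates}

Fix $0<\alpha<\beta<1$. Let $\varepsilon_r(n,d)$ be the infimum of those $\varepsilon>0$ for which some test based on $\vec X_1,\dots,\vec X_n$ rejects with probability at most $\alpha$ whenever $C\in\EV_r$, and with probability at least $\beta$ whenever $\rho_r(C)>\varepsilon$, whatever the continuous margins. The test may be randomized and need not be rank-based. Let $\varepsilon_r^0(n,d)$ be the same quantity when the margins are known to be uniform.

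\begin{prop}
\label{minimax}
Let $r_0>1$. For all $n\geq1$, $d\geq2$ and $r\in[1,r_0]$,
$$
\varepsilon_r(n,d)\asymp1\wedge\left\{\sqrt{\frac dn}+\min\left(r-1,\frac d{\sqrt n}\right)\right\},
\qquad
\varepsilon_r^0(n,d)\asymp1\wedge\sqrt{\frac dn},
$$
where $\asymp$ denotes equality up to factors bounded above and below in terms of $\alpha$, $\beta$ and $r_0$ only. The first rate is attained by the rank test that rejects for large values of $\rho_r(C_n)$.
\end{prop}

The proof is in Appendix~\ref{appA}. For small $\varepsilon$, the necessary and sufficient sample size is thus of order $d/\varepsilon^2$ for $H_0$, whether or not the margins are known. For $H_{0,r}$ with $r>1$ fixed, it is of order $d/\varepsilon^2$ with known margins and $d^2/\varepsilon^2$ with unknown margins.

The term $\sqrt{d/n}$ is obtained by hiding a Farlie--Gumbel--Morgenstern dependence between the maxima over two unknown sets of coordinates. The argument is the usual second moment method \citep{IngSus03}, and the hidden signs play the same role as in the two-community block model \citep{MNS15}. That testing can be about as hard as learning for classes of given Vapnik--Chervonenkis dimension is known in other settings \citep{BFH21}.

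The second term is specific to $H_{0,r}$. The diagonal section of a copula in $\EV_r$ can drop by a fixed amount over intervals whose length is of order $1/d$. The hypothesis prescribes the relative positions of these drops, and checking them requires knowing the margins to within $1/d$. For $r=2$, the proof exhibits two distributions that cannot be told apart reliably although their copulas are at distance at least $c\min(1,d/\sqrt n)$. This justifies the remark that follows Proposition~\ref{accuracy}.

\section{Tests based on the processes $\Db_{r,n}$}
\label{process}

The statistics recommended by \cite{KSY11} for small $d$ are sums of terms $T_{r,n}=\int\Db_{r,n}^2\,\dd C_n$. They degenerate when $d$ is large. Indeed, let $C(\vec u)=C'(u_1,u_2)u_3\cdots u_d$, fix $r>1$, and let $n\to\infty$ with $\log n=o(d)$. For $i\neq i'$, the events $\{\hat U_{i'j}\leq\hat U_{ij}^{1/r}\}$, $j\geq3$, are independent, and their common probability tends to $r/(r+1)$. With probability tending to one, we therefore have $C_n(\vec{\hat U}_i)=C_n(\vec{\hat U}_i^{1/r})=1/n$ for all $i$, so that $T_{r,n}=n(n^{-r}-n^{-1})^2$ whatever the copula $C'$.

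We consider instead the Kolmogorov--Smirnov statistic
$$
M_n=\sup_{1\leq r\leq2}\norm{\Db_{r,n}}=\sqrt n\,\Delta(C_n).
$$
By Proposition~\ref{accuracy} and~(\ref{elem}),
\begin{equation}
\label{twosided}
\Delta(C_n)\leq4\Delta(C)+3\zeta_n\qquad\mbox{and}\qquad\Delta(C)\leq4\Delta(C_n)+3\zeta_n.
\end{equation}
Thus $M_n$ detects every copula for which $\Delta(C)$ is large compared with $\sqrt{d/n}$. It remains to know how small $\Delta(C)$ can be when $C$ is far from $\EV$. The answer, proved in Appendix~\ref{appB}, is the central result of the paper.

\begin{prop}
\label{stability}
(i) For every $d$-dimensional copula $C\notin\EV$,
$$
\frac{\Delta(C)}3\leq\rho(C)\leq K\left\{\Delta(C)\log\frac d{\Delta(C)}\right\}^{1/2}.
$$
In particular, $\rho(C)\to0$ along any sequence of copulas such that $\Delta(C)\log d\to0$.

(ii) If $\gamma_d>0$ and $\gamma_d\log d\to\infty$ as $d\to\infty$, there exist $d$-dimensional copulas $C^{(d)}$ such that $\Delta(C^{(d)})\leq\gamma_d$ and $\rho(C^{(d)})\to1$.
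\end{prop}

Part~(i) is a quantitative version of the theorem of \cite{deH78} that a random vector is max-stable if all its weighted maxima are Fr\'echet. It is not hard to show that $C(e^{-\vec x})$ is close to $e^{-\ell(\vec x)}$ for a homogeneous function $\ell$. The difficulty is that $\ell$ need not be a stable tail dependence function, a property that involves differences of all orders up to $d$.

Let $c_{n,d}$ be the smallest number such that $\Pr(M_n>c_{n,d})\leq\alpha$ for all $C\in\EV$. The next result is proved in Appendix~\ref{appC}.

\begin{prop}
\label{threshold}
Let $d\to\infty$ and $n=n_d\geq d$.

(i) If $n/(d\log^2d)\to\infty$, then, for every $\varepsilon>0$, $\Pr(M_n>c_{n,d})\to1$ uniformly over the copulas such that $\rho(C)>\varepsilon$.

(ii) If $n/(d\log^2d)\to0$, there exist copulas $C^{(d)}$ with $\rho(C^{(d)})\to1$ under which $\Pr(M_n>c_{n,d})\to0$.
\end{prop}

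When $d\ll n\ll d\log^2d$, the test based on $\rho(C_n)$ thus detects all alternatives beyond a fixed distance, while the test based on $M_n$ misses some that are asymptotically as far from $\EV$ as possible.

\section{What lower-dimensional margins reveal}
\label{margins}

We now return to the role of the margins. For $1\leq k<d$, let $\mathcal M_{k,d}$ be the set of $d$-dimensional copulas all of whose $k$-variate margins are extreme-value copulas, and let
$$
a_{k,d}=\min_{\deg P\leq k}\ \max_{i\in\{0,\dots,d\}}|P(i)-\1(i=0)|,
$$
the minimum being over real polynomials. This is the error of best approximation of the Boolean function OR. For $t\in[2^{-d},1/3]$, the smallest degree for which the error is at most $t$ lies between $c\{d\log(1/t)\}^{1/2}$ and $K\{d\log(1/t)\}^{1/2}$ \citep{BCWZ99,deW08}.

\begin{prop}
\label{kmargins}
For $1\leq k<d$,
$$
\frac{a_{k,d}}{12}\leq\sup_{C\in\mathcal M_{k,d}}\rho(C)\leq2a_{k,d}.
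$$
Consequently, the supremum lies between $c\exp(-Kk^2/d)$ and $K\exp(-ck^2/d)$.
\end{prop}

A procedure that only checks the max-stability of margins of dimension $O(\sqrt d)$ is therefore blind to some copulas at a fixed distance from $\EV$, however large $n$ may be. The link between polynomials and probabilities of unions, with its threshold $\sqrt d$, is due to \cite{LinNis90}; see \cite{BIVW16} for the dual formulation. The proof in Appendix~\ref{appC} supplies the two constructions that carry it over to max-stability.

\section{Discussion}

The results above concern the least favorable alternatives. They do not conflict with the simulations of \cite{KSY11}, in which every bivariate margin of the alternatives departs from max-stability. They do show that a larger dimension is in general a cost, and that the cost depends on how the hypothesis is formulated. Max-stability for all exponents limits the effect of estimating the margins, whereas max-stability for a single exponent does not.

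The tests considered here serve to identify rates. Their constants were not optimized, and no efficient algorithm for $\rho(C_n)$ or $M_n$ is claimed. Proposition~\ref{threshold}~(ii) does not cover data-dependent critical values, such as those produced by multipliers. Finally, Proposition~\ref{stability} is sharp in $d$ at a fixed distance from $\EV$, but we have not shown that its upper bound is sharp jointly in $d$ and $\Delta(C)$.

\appendix

\section{Proofs of Propositions~\ref{accuracy} and~\ref{minimax}}
\label{appA}

\begin{proof}[\bf Proof of Proposition~\ref{accuracy}]
We may assume that $d\leq n$. Let $G_n$ be the empirical c.d.f.\ of the vectors $(F_1(X_{i1}),\dots,F_d(X_{id}))$, let $G_{nj}$ be its margins, and put $\vec g(\vec w)=(G_{n1}(w_1),\dots,G_{nd}(w_d))$. Lower orthants have Vapnik--Chervonenkis dimension $d$, so that $\E\norm{G_n-C}\leq K\sqrt{d/n}$ \citep[Theorem~8.3.23]{Ver18}.

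Almost surely, $C_n\circ\vec g=G_n$ and $\vec g$ maps $[0,1]^d$ onto $\{0,1/n,\dots,1\}^d$. Also, both $G=C$ and $G=C_n$ satisfy
\begin{equation}
\label{lip}
G(\vec u)-G(\vec v)\leq2\sum_{j=1}^d(u_j-v_j)_++\frac dn.
\end{equation}
Let $\omega(G)=\norm{G\circ\vec g-G}$. The difference $|C_n-C|$ is at most $\norm{G_n-C}+\omega(C_n)$ everywhere, and at most $\norm{G_n-C}+\omega(C)$ on the range of $\vec g$. By~(\ref{lip}),
$$
\norm{C_n-C}\leq\norm{G_n-C}+6d/n+\min\{\omega(C),\omega(C_n)\}.
$$
Since $\omega(C)\leq\sum_j\sup_t|G_{nj}(t)-t|$, the first claim follows.

Next, let $\delta=\sqrt{d/n}\leq1$. By~(\ref{elem}), $G(\vec u)\leq G(\vec u^{1+\delta})+\delta+\Delta(G)$. If $\{\vec u,\vec v\}=\{\vec w,\vec g(\vec w)\}$, in either order, then
$$
(u_j^{1+\delta}-v_j)_+\leq W_j:=\sup_{0\leq t\leq1}\{2|G_{nj}(t)-t|-\delta t(1-t)\},
$$
because $t\mapsto t^{1+\delta}$ is 2-Lipschitz and $t^{1+\delta}\leq t-\delta t(1-t)$ on $[0,1]$. Applying~(\ref{lip}) to $\vec u^{1+\delta}$ and $\vec v$, we obtain
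$$
\omega(G)\leq\Delta(G)+\delta+d/n+2\sum_{j=1}^dW_j.
$$
It thus suffices to show that $\E W_j\leq K/(n\delta)$. By symmetry, we may restrict the supremum to $t\leq1/2$. On $[0,1/2]$, the law of $nG_{nj}$ has a density with respect to that of a Poisson process $N$ of rate $n$. This density is at most $\max_k\Pr\{N(1/2)=k\}/\Pr\{N(1)=n\}\leq K$, by Stirling's formula. With $\theta=\delta/4$, the two processes $\exp[\pm\theta\{N(t)-nt\}-\theta^2nt]$ are supermartingales, whence
$$
\Pr\left[\sup_{t\geq0}\{|N(t)-nt|-\theta nt\}>x\right]\leq2e^{-\theta x},\qquad x>0.
$$
As $\delta t(1-t)\geq2\theta t$ for $t\leq1/2$, integration over $x$ gives the required bound.
\end{proof}

The following shock model, a time-inhomogeneous version of that of \cite{MarOlk67}, will be used twice; its copulas appear in \cite{DQU07}. Let $\Theta$ be absolutely continuous on $[0,\infty)$ with $\Theta(0)=0$ and $0\leq\Theta'\leq1$. Let $Y_0,Y_1,\dots,Y_d$ be independent, possibly infinite, lifetimes, with hazard rate $1-\Theta'$ for $Y_0$ and $\Theta'$ for the others. Each $Y_0\wedge Y_j$ is standard exponential, and the vector with components $-(Y_0\wedge Y_j)$ has the copula $C_\Theta$ given by
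\begin{equation}
\label{shock}
-\log C_\Theta(e^{-\vec x})=x_{(1)}+\sum_{j=2}^d\Theta(x_{(j)}),
\end{equation}
where $x_{(1)}\geq\dots\geq x_{(d)}\geq0$ are the ordered components of $\vec x$.

\begin{proof}[\bf Proof of Proposition~\ref{minimax}]
In this proof, constants may depend on $\alpha$, $\beta$ and $r_0$.

{\em Upper bounds.} Let $b=\sqrt{d/n}+\min(r-1,d/\sqrt n)$. By Proposition~\ref{accuracy} and~(\ref{Drho}),
$$
|\rho_r(C_n)-\rho_r(C)|\leq\norm{C_n-C}\leq3\min\{\rho_r(C),\rho_r(C_n)\}+\zeta_n',
$$
where $\zeta_n'=\min(\norm{C_n-C},r-1+\zeta_n)$ has mean at most $Kb$. Hence $\rho_r(C_n)\leq\zeta_n'$ if $C\in\EV_r$, and $\rho_r(C_n)\geq\{\rho_r(C)-\zeta_n'\}/4$ in all cases. Markov's inequality gives $\varepsilon_r\leq Kb$. With known margins, use $|\rho_r(G_n)-\rho_r(C)|\leq\norm{G_n-C}$ instead. The bound $1$ is trivial.

For the lower bounds, recall that no test has the required properties if the law of the sample under a null distribution is within total variation distance less than $\beta-\alpha$ of a mixture of its laws under alternatives. Let $s$ be the smallest integer power of $r$ such that $s\geq2$, with $s=2$ if $r=1$. Then $s\leq2r_0$ and, for every copula $C$ and every $\vec u$,
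\begin{equation}
\label{witness}
(s+1)\rho_r(C)\geq|\{C(\vec u)\}^s-C(\vec u^s)|.
\end{equation}

{\em First lower bound.} Suppose that $d\geq4$ and let $m=\lfloor d/4\rfloor$. Form two disjoint blocks of coordinates, each made of $m$ pairs. Let $\sigma$ assign opposite signs to the two coordinates of every pair, and let $J_1(\vec u)$ and $J_2(\vec u)$ be the indices of the largest component of $\vec u$ in the two blocks. For $\theta\in(0,1]$,
$$
f_\sigma(\vec u)=1+\theta\,\sigma_{J_1(\vec u)}\sigma_{J_2(\vec u)}
$$
is the density of a copula $C_\sigma$, since integrating out either block gives $1$.

Let $\vec u(a)$ have components $a^{1/m}$ where $\sigma_j=1$, and $1$ elsewhere. Under independence, the $m$th powers $A$ and $B$ of the maxima over the positive and the negative coordinates of a block are independent and uniform, and $\E\{\mathrm{sign}(A-B)\1(A\leq a)\}=a^2-a$. Therefore
\begin{equation}
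\label{fgm}
C_\sigma\{\vec u(a)\}=a^2\{1+\theta(1-a)^2\}.
\end{equation}
Since $\vec u(a)^s=\vec u(a^s)$, the right-hand side of~(\ref{witness}) at $\vec u(a)$ is at least $a^{2s}\theta\{s(1-a)^2-1\}$. Taking $a=1/4$ gives $\rho_r(C_\sigma)\geq c\theta$.

Now draw $\sigma$ and $\sigma'$ independently and uniformly. Then $\int f_\sigma f_{\sigma'}=1+\theta^2\omega_1\omega_2$, where $\omega_1$ and $\omega_2$ are independent averages of $m$ independent fair signs. The moment generating function of $\sqrt m\,\omega_l$ is dominated by the standard normal one. The likelihood ratio of the mixture with respect to independence thus has second moment
$$
\E(1+\theta^2\omega_1\omega_2)^n\leq\E\exp(n\theta^2N_1N_2/m)=(1-n^2\theta^4/m^2)^{-1/2}
$$
if $n\theta^2<m$, where $N_1,N_2$ are independent standard normal. For $\theta=c\min(1,\sqrt{m/n})$ with $c$ small, the total variation distance is less than $\beta-\alpha$.

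If $d\in\{2,3\}$, take $m=1$ and the single density $1+\theta(1-2u_1)(1-2u_2)$. Then~(\ref{fgm}) holds with $u_1=u_2=a$, and the second moment is at most $e^{n\theta^2}$. In all cases, $\varepsilon_r\geq\varepsilon_r^0\geq c\min(1,\sqrt{d/n})$.

{\em Second lower bound.} Let $r>1$ and $w=(r-1)/d$. In the shock model, let $\Theta'$ be the indicator of the disjoint union $\bigcup_{k\in\mathbb Z}[r^k,r^k(1+w)]$. Then $\Theta(rx)=r\Theta(x)$, so that $C_\Theta\in\EV_r$, and $\Theta(1)=w/(r-1)=1/d$.

Let $\tau=\min(w,c/\sqrt n)$ with $c\leq1$, and multiply the hazard rate of $Y_0$ on $(0,1)$ by $1+\gamma$, where $\gamma=\tau/(1-1/d)\leq2\tau$. The Kullback--Leibler divergence of the original law of $Y_0$ from the new one is $\{\gamma-\log(1+\gamma)\}\Pr(Y_0<1)\leq2\tau^2$. By Pinsker's inequality, the two laws of the sample are within total variation distance $\tau\sqrt n\leq c$, and we take $c<\beta-\alpha$.

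On $[1,\infty)$, the modification adds $\tau$ to the cumulative hazard of each $Y_0\wedge Y_j$, and also to that of their minimum. The new copula $C'$ therefore satisfies
$$
L(y):=-\log C'(e^{-y},\dots,e^{-y})=y+(d-1)\Theta(y-\tau),\qquad y\geq1+\tau.
$$
At $y=1+\tau$, we have $L(y)\leq3$. Since $sy-\tau=s+(s-1)\tau$ lies in $[s,s(1+w)]$, we also have $L(sy)=sL(y)+(d-1)(s-1)\tau$. By~(\ref{witness}),
$$
\rho_r(C')\geq\frac{e^{-3s}}{s+1}\{1-e^{-(d-1)\tau}\}\geq c\min(1,r-1,d/\sqrt n).
$$
The two lower bounds together give the stated rate.
\end{proof}

\section{Proof of Proposition~\ref{stability}}
\label{appB}

For $\vec x,\vec w\in[0,\infty)^d$, let $h_{\vec x}(\vec w)=\max_jx_jw_j$, and for a finite measure $H$ on $[0,\infty)^d$, let $\ell_H(\vec x)=\int h_{\vec x}\,\dd H$. Recall that $C^*\in\EV$ if and only if $C^*(e^{-\vec x})=e^{-\ell_H(\vec x)}$ for some $H$ such that $\ell_H(\vec e_j)=1$ for all unit vectors $\vec e_j$ \citep[see e.g.,][]{GudSeg10}. The function $\ell_H$ is then the stable tail dependence function of $C^*$.

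Given an arbitrary copula $C$, let $\vec U\sim C$ and $Z_j=-1/\log U_j$, so that $\Pr\{h_{\vec x}(\vec Z)\leq1\}=C(e^{-\vec x})$. Define
$$
\ell(\vec x)=\inf\{t>0:C(e^{-\vec x/t})\geq e^{-1}\}.
$$
This function is finite, lower semicontinuous, nondecreasing and homogeneous of degree one, and $\ell(\vec e_j)=1$. Let $\eta\in(0,1]$ satisfy $\Delta(C)\leq\eta$, and put
$$
\Lambda=\log(d/\eta),\qquad\delta=(\eta\Lambda)^{1/2}.
$$
In the three lemmas below, we assume that $\delta\leq\delta_0$ for a sufficiently small universal constant $\delta_0$. In particular, $\eta\leq1/100$ and $\Lambda\geq1$.

\begin{lem}
\label{radial}
For all $\vec x,\vec y\in[0,\infty)^d$, we have $|C(e^{-\vec x})-e^{-\ell(\vec x)}|\leq7\eta$ and
\begin{equation}
\label{two}
\ell(\vec x\vee\vec y)\leq(1+\gamma)\{\ell(\vec x)+\ell(\vec y)\},\qquad\mbox{where }\gamma=K\sqrt\eta\leq1.
\end{equation}
\end{lem}

\begin{proof}
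Fix $\vec x$ with $\ell(\vec x)=1$, and let $q(t)=C(e^{-t\vec x})$ and $D(t)=|q(t)-e^{-t}|$. The function $q$ is nonincreasing and $q(1)=e^{-1}$. By the definition of $\Delta$, we have $D\leq\eta$ on $[1,2]$ and
$$
\left|D(2t)-\{q(t)+e^{-t}\}D(t)\right|\leq\eta,\qquad t>0.
$$
For $t\geq1$, the factor in braces is at most $2/e$, and induction over dyadic intervals gives $D\leq4\eta$ on $[1,\infty)$. On $[1/2,1]$, it is at least $2/e$, so that $D\leq3\eta$ there. On $(0,1/2]$, it is then at least $2e^{-1/2}-3\eta\geq8/7$, and a downward induction gives $D\leq7\eta$. This proves the first claim.

For the second, we may assume by homogeneity that $\ell(\vec x)+\ell(\vec y)=\sqrt\eta$. The union bound and the first claim give $1-e^{-\ell(\vec x\vee\vec y)}\leq\sqrt\eta+21\eta$, which implies~(\ref{two}).
\end{proof}

Iterating~(\ref{two}) over $d$ terms would cost a factor $\exp(K\sqrt\eta\log d)$, which is too large. We work instead under the provisional assumption that
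\begin{equation}
\label{many}
\ell(\vec x_1\vee\dots\vee\vec x_p)\leq6\sum_{i=1}^p\ell(\vec x_i)\qquad\mbox{for all finite families }\vec x_1,\dots,\vec x_p,
\end{equation}
and remove it later by induction on $d$.

The next lemma says that all averages of normalized weighted maxima of $\vec Z$ have nearly the same tail at one suitably chosen scale. Its proof exchanges $\vec Z$ with an auxiliary max-stable vector, in analogy with a classical device for sum-stable variables. It also uses concentration of the distance to a level set, in the manner of \cite{Tal95}. Let $\psi(v)=1-e^{-v}$ and $J=\int_0^\infty\psi(v)^3v^{-2}\,\dd v$.

\begin{lem}
\label{tail}
Assume~(\ref{many}). Let $V=\sum_{i=1}^p\lambda_ih_{\vec x_i}(\vec Z)$, where $\ell(\vec x_i)=1$, $\lambda_i>0$ and $\sum_i\lambda_i=1$. There exists $\mu\in[0,K\Lambda]$ such that, for all $z\in[\Lambda/\delta,2\Lambda/\delta]$, the variable $T=\psi\{(V-\mu)/z\}$ satisfies
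$$
T\geq-K\delta,\qquad z\,\E T^2\leq K,\qquad|z\,\E T^3-J|\leq K\delta.
$$
\end{lem}

\begin{proof}
{\em Step 1: an auxiliary variable.} Let $\xi_1,\dots,\xi_p$ be independent of each other and of $\vec Z$, with $\Pr(\xi_i\leq t)=e^{-\lambda_i/t}$. Put
$$
f(\vec a)=\ell(a_1\vec x_1\vee\dots\vee a_p\vec x_p),\qquad Y=f(\vec\xi),\qquad A=\max_i\xi_i.
$$
Then $Y\geq A$ and $\Pr(A\leq t)=e^{-1/t}$. The event that $t\xi_ih_{\vec x_i}(\vec Z)\leq1$ for all $i$ has conditional probability $e^{-tV}$ given $\vec Z$, and $C\{\exp(-t\bigvee_i\xi_i\vec x_i)\}$ given $\vec\xi$. By Lemma~\ref{radial},
\begin{equation}
\label{laplace}
|\E e^{-tV}-\E e^{-tY}|\leq7\eta,\qquad t>0.
\end{equation}

Let $\mu$ be a median of $Y$. A componentwise maximum in dimension $d$ is the maximum of at most $d$ of its terms, so that~(\ref{many}) gives $Y\leq6\{1+\sum_i\xi_i\1(\xi_i>1/d)\}$. Now $\Pr(A>4)\leq1/4$ and $\E\sum_i\xi_i\1(1/d<\xi_i\leq4)\leq\log(4d)$. By Markov's inequality, $\mu\leq K\Lambda$. Hence $\mu/z\leq K\delta\leq1$, which yields $T\geq-K\delta$.

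Both $T^2$ and $T^3$ are linear combinations of the $e^{-jV/z}$, $0\leq j\leq3$, with universally bounded coefficients, and $z\eta\leq2\delta$. By~(\ref{laplace}), it is enough to prove the two moment bounds for
$$
\tilde T=\psi\{(Y-\mu)/z\}.
$$

{\em Step 2: concentration.} For $b\geq0$, let $g_b(\vec a)$ be the minimum of $\sum_{i\in I}a_i$ over the sets $I$ such that replacing the $a_i$, $i\in I$, by zero makes $f$ at most $b$. The function $g_b$ is nondecreasing and vanishes where $f\leq b$. It decreases by at most $a_i$ when $a_i$ is replaced by zero. By~(\ref{two}) and~(\ref{many}),
\begin{equation}
\label{removal}
f\leq(1+\gamma)(b+6g_b).
\end{equation}
Suppose that $\vec\xi'$ has independent nonnegative components, with $\xi_i'$ stochastically smaller than $\xi_i\wedge t$. As $\E(\xi_i\wedge t)^2\leq2\lambda_it$, the Efron--Stein inequality \citep[Theorem~3.1]{BLM13} gives the first of the bounds
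\begin{equation}
\label{ES}
\var\,g_b(\vec\xi')\leq\sum_i\E(\xi_i')^2\leq2t,\qquad\E g_\mu(\vec\xi')^2\leq4t.
\end{equation}
The second holds because $g_\mu(\vec\xi')$ vanishes with probability at least $1/2$, so that its second moment is at most twice its variance.

{\em Step 3: the negative part.} Let $b\geq0$ and $t>0$ satisfy $(1+\gamma)(b+6t)=\mu$, and take $\xi_i'=\xi_i\wedge4$. The variable $g_b(\vec\xi')$ vanishes if $Y\leq b$. By~(\ref{removal}), it is at least $t$ on the event $\{Y\geq\mu,A\leq4\}$, whose probability is at least $1/4$. Its variance is therefore at least $t^2\Pr(Y\leq b)/4$, and~(\ref{ES}) gives $\Pr(Y\leq b)\leq32/t^2$.

It follows that $N=\{\mu/(1+\gamma)-Y\}_+$ has mean at most $K$. Since $N\leq\mu$ and $(\mu-Y)_+\leq\gamma\mu+N$, we get $\E(\mu-Y)_+^2\leq K(\eta\Lambda^2+\Lambda)\leq K\Lambda$. As $\tilde T_-\leq K(\mu-Y)_+/z\leq K$,
\begin{equation}
\label{neg}
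z\,\E\tilde T_-^2+z\,\E\tilde T_-^3\leq K\delta.
\end{equation}

{\em Step 4: the positive part.} Let $\vec\xi^\circ$ be $\vec\xi$ with its largest component replaced by zero, and let $G=g_\mu(\vec\xi^\circ)$. By~(\ref{two}) and~(\ref{removal}),
$$
Y-\mu\leq(1+\gamma)A+3\gamma\mu+24G.
$$
Given the index of the largest component and its value $A=t$, the vector $\vec\xi^\circ$ satisfies the assumptions of~(\ref{ES}). Hence $\E(G^2\mid A)\leq4A$, and
$$
\E(G\wedge z)^2\leq\E(4A\wedge z^2)\leq K\log z.
$$
Conditionally on $A$, moreover, $G$ is stochastically smaller than $g_\mu(\vec\xi)$. Truncating at $t$ and using~(\ref{ES}), we find that $\Pr\{g_\mu(\vec\xi)>t\}\leq\Pr(A>t)+4/t\leq5/t$. Thus $\E(G\wedge z\mid A)\leq K\log z$.

Put $R=1\wedge\{(3\gamma\mu+24G)/z\}$ and $S=\psi\{(1+\gamma)A/z\}$. Since $\log z\leq\Lambda$ and $\gamma\mu\leq K\sqrt\Lambda$, the preceding bounds give
$$
\E(R\mid A)\leq K\delta,\qquad z\,\E R^2\leq K\delta.
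$$
The density of $A$ is at most $t^{-2}$, so that $z\,\E S^2\leq K$ and $z\,\E S^3\leq(1+\gamma)J$. Now $\tilde T_+\leq S+R$ and $(S+R)^3\leq S^3+3S^2R+4R^2$. As $\gamma\leq K\delta$, we obtain
$$
z\,\E\tilde T_+^2\leq K,\qquad z\,\E\tilde T_+^3\leq J+K\delta.
$$
In the other direction, $\Pr(Y>t)\geq\Pr(A>t)\geq1/(t+1)$, whence
$$
z\,\E\tilde T_+^3\geq\int_0^\infty\frac{(\psi^3)'(v)}{v+(\mu+1)/z}\,\dd v\geq J-\frac{\mu+1}z\int_0^\infty\frac{(\psi^3)'(v)}{v^2}\,\dd v\geq J-K\delta.
$$
Together with~(\ref{neg}), this completes the proof.
\end{proof}

\begin{lem}
\label{dual}
Assume~(\ref{many}). There is a finite measure $H$ on the unit simplex such that $(1-K_0\delta)\ell\leq\ell_H\leq\ell$, where $K_0$ is universal and $K_0\delta_0<1/2$.
\end{lem}

\begin{proof}
We first show that, for finite families $(\vec x_i)$ and $(\vec x_i')$,
\begin{equation}
\label{order}
\sum_ih_{\vec x_i}\leq\sum_ih_{\vec x_i'}\quad\mbox{implies}\quad(1-K_0\delta)\sum_i\ell(\vec x_i)\leq\sum_i\ell(\vec x_i').
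\end{equation}
By homogeneity, it does not matter whether the premise is read on the simplex or on $[0,\infty)^d$. Leaving trivial cases aside, suppose that $\kappa_0=\sum_i\ell(\vec x_i')/\sum_i\ell(\vec x_i)$ lies in $(0,1)$, and let $\kappa=\kappa_0\vee(1/2)$. The variable $V=\sum_ih_{\vec x_i}(\vec Z)/\sum_i\ell(\vec x_i)$ and its analogue $V'$ are of the form considered in Lemma~\ref{tail}, and $V\leq\kappa V'$.

Apply that lemma to $V$ with $z=\Lambda/\delta$ and to $V'$ with $z'=z/\kappa$, and call the resulting variables $T$ and $T'$. As $(V-\mu)/z\leq(V'-\mu')/z'+\mu'/z'$, we have $(T-t)_+\leq T'_+$, where $t=\mu'/z'\leq K\delta$. Therefore
$$
T^3\leq(T-t)_+^3+3tT^2\leq(T')^3+K\delta\{(T')^2+T^2\}.
$$
Taking expectations and multiplying by $z$ gives $J-K\delta\leq\kappa J+K\delta$, that is, $\kappa\geq1-K_0\delta$. For $\delta_0$ small, this exceeds $1/2$, so that $\kappa=\kappa_0$ and~(\ref{order}) follows.

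For a continuous function $\varphi$ on the simplex, define
$$
\pi(\varphi)=\inf\Big\{\sum_i\ell(\vec x_i')-(1-K_0\delta)\sum_i\ell(\vec x_i):\ \varphi\leq\sum_ih_{\vec x_i'}-\sum_ih_{\vec x_i}\Big\}.
$$
The infimum is over a nonempty set because $h_{(1,\dots,1)}\geq1/d$. The functional $\pi$ is subadditive and positively homogeneous, and $\pi(0)=0$ by~(\ref{order}); in particular, it is finite. By the Hahn--Banach theorem, it dominates a linear functional. Since $\pi(\varphi)\leq0$ when $\varphi\leq0$, that functional is positive, and is thus given by a finite measure $H$. Taking $\varphi=\pm h_{\vec x}$ yields the two inequalities.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{stability}]
(i) The lower bound is~(\ref{Drho}). For the upper bound, take $\eta=\Delta(C)$. As $\rho\leq1$, we may assume that $\delta\leq\delta_0$.

Keeping $\eta$ fixed, we show by induction on the dimension that the conclusion of Lemma~\ref{dual} holds without assuming~(\ref{many}). Write $\vec x=\vec x'\vee x_d\vec e_d$, where $x_d'=0$. The margin of $C$ formed by the first $d-1$ coordinates also satisfies $\Delta\leq\eta$. By the induction hypothesis, or trivially if $d=2$, there is a measure $H'$ with $\ell(\vec x')/2\leq\ell_{H'}(\vec x')\leq\ell(\vec x')$ for all $\vec x'$. If $\vec x=\bigvee_i\vec x_i$, then~(\ref{two}) gives
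$$
\ell(\vec x)\leq2\{\ell(\vec x')+x_d\}\leq4\sum_i\ell_{H'}(\vec x_i')+2\max_ix_{id}\leq6\sum_i\ell(\vec x_i).
$$
This is~(\ref{many}), so that Lemma~\ref{dual} applies in dimension $d$. Only the number $6$ is passed from one dimension to the next, and the constants therefore do not accumulate.

Finally, $\ell^*(\vec x)=\ell_H\{x_1/\ell_H(\vec e_1),\dots,x_d/\ell_H(\vec e_d)\}$ is a stable tail dependence function, and $(1-K_0\delta)\ell\leq\ell^*\leq\ell/(1-K_0\delta)$. By~(\ref{elem}) and Lemma~\ref{radial}, $\rho(C)\leq2K_0\delta+7\eta\leq K\delta$.

(ii) Let $\gamma=\gamma_d\wedge(1/2)$ and $p=\lfloor d^{1/4}\rfloor$. Consider the copula~(\ref{shock}) in dimension $p^2$ with
$$
\Theta(x)=x\min\{1,(p^2x)^{-\gamma}\},
$$
and obtain $C^{(d)}$ by repeating its last coordinate. Then $\Delta(C^{(d)})=\Delta(C_\Theta)$ and $\rho(C^{(d)})\geq\rho(C_\Theta)$. The function $L(\vec x)=-\log C_\Theta(e^{-\vec x})$ satisfies $r^{1-\gamma}L(\vec x)\leq L(r\vec x)\leq rL(\vec x)$ for $r\geq1$. By~(\ref{elem}), $\Delta(C_\Theta)\leq2^\gamma-1\leq\gamma$.

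Put $b=p^{\gamma/4}$, which tends to infinity. Split the $p^2$ coordinates into $p$ blocks of size $p$, with indicator vectors $\vec v_1,\dots,\vec v_p$, and let $\vec v=\sum_i\vec v_i$. Then
$$
L(b^3\vec v_i/p)\leq b^3/p+b^3p^{-\gamma}\leq2/b,\qquad L(b\vec v/p^2)\geq b^{1-\gamma}\geq b^{1/2}.
$$
Suppose that, along a subsequence, $\norm{C_\Theta-C^*}\leq\varepsilon<1$ for extreme-value copulas $C^*$ with stable tail dependence functions $\ell^*$. By the first inequality, $\ell^*(b^3\vec v_i/p)$ is eventually bounded, uniformly in $i$. By subadditivity and homogeneity, $\ell^*(b\vec v/p^2)=O(b^{-2})$. At the point $\exp(-b\vec v/p^2)$, the copula $C^*$ thus tends to one, while $C_\Theta$ tends to zero. This contradiction shows that $\rho(C_\Theta)\to1$.
\end{proof}

\section{Proofs of Propositions~\ref{threshold} and~\ref{kmargins}}
\label{appC}

We begin with a lower bound on $M_n$ under the null hypothesis.

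\begin{lem}
\label{null}
Let $C$ be the independence copula, and let $d\to\infty$ with $d\leq n\leq d\log^2d$. Then $\Pr(M_n>c\sqrt d)\to1$.
\end{lem}

\begin{proof}
The columns of ranks are independent uniform permutations, and we condition on the first one. Let $I=\{i:\hat U_{i1}\leq1/400\}$ and $I'=\{i:\hat U_{i1}\leq1/20\}$, so that $|I'|\leq n/10$. Put $m=\lfloor d/8\rfloor$, $k=\lfloor n/(8m)\rfloor\geq1$ and $t=\{(n-k)/(n+1)\}^{1/2}$. For $j\geq2$, the set $Q_j=\{i:\hat U_{ij}>t^2\}$ is a uniform subset of size $k$. Given $Q_j$, the set $\{i:\hat U_{ij}>t\}$ is a uniform subset of $Q_j$ of nonrandom size $\lambda k$, with $0\leq\lambda\leq1$.

Group columns $2,\dots,2m+1$ into $m$ pairs. In each pair, give the sign $+$ to the column with the larger value of $|Q_j\cap I|$, or to the first one in case of a tie, and the sign $-$ to the other. Let $\tau$ be the expected absolute difference between these two hypergeometric counts. Their difference has variance at least $ck$ and fourth moment at most $Kk^2$, so that $\tau\geq c\sqrt k$ by H\"older's inequality.

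Let $q_i^\pm$ be the probability that $i\in Q_j$, where $j$ is the column of sign $\pm$ in a given pair. Then $q_i^++q_i^-=2k/n$. By symmetry, $q_i^+-q_i^-$ equals $\tau/|I|$ on $I$ and $-\tau/(n-|I|)$ outside $I$. Let $\vec u_\pm$ have first component $1/20$, components $t$ in the columns of sign $\pm$, and $1$ elsewhere. The pairs being independent,
$$
\E C_n(\vec u_\pm^2)=\frac1n\sum_{i\in I}(1-q_i^\pm)^m,\qquad
\E C_n(\vec u_\pm)=\frac1n\sum_{i\in I'}(1-\lambda q_i^\pm)^m.
$$
The first two expectations differ by at least $(1-2k/n)^{m-1}m\tau/n\geq3m\tau/(4n)$. The last two are at most $1/10$ and differ by at most $2m\tau/n$, so that their squares differ by at most $2m\tau/(5n)$. For one of the two signs, therefore,
$$
\left|\{\E C_n(\vec u_\pm)\}^2-\E C_n(\vec u_\pm^2)\right|\geq\frac{m\tau}{6n}\geq c\sqrt{d/n}.
$$
Replacing one pair of columns changes each of the four random variables by at most $k/n$. By the Efron--Stein inequality, their variances are at most $mk^2/n^2\leq1/m=o(d/n)$. Chebyshev's inequality concludes the proof.
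\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{threshold}]
(i) By~(\ref{twosided}) and Markov's inequality, $c_{n,d}\leq K\sqrt d/\alpha$. If $\rho(C)>\varepsilon$, Proposition~\ref{stability}~(i) gives $\Delta(C)\geq c_\varepsilon/\log d$, with $c_\varepsilon>0$ depending only on $\varepsilon$. By~(\ref{twosided}) again, $4M_n\geq c_\varepsilon\sqrt n/\log d-3\sqrt n\,\zeta_n$. The claim follows because $\sqrt n\,\E\zeta_n\leq K\sqrt d=o(\sqrt n/\log d)$.

(ii) Here $\sqrt{d/n}\,\log d\to\infty$, so that we can choose $\gamma_d=o(\sqrt{d/n})$ with $\gamma_d\log d\to\infty$. Take the copulas $C^{(d)}$ constructed in the proof of Proposition~\ref{stability}~(ii). Repeating a coordinate does not change $\Delta(C_n)$, and~(\ref{twosided}) may thus be applied in dimension $p^2\leq\sqrt d$. This gives $\E M_n\leq4\sqrt n\,\gamma_d+Kp=o(\sqrt d)$. By Lemma~\ref{null}, however, $c_{n,d}\geq c\sqrt d$ for $d$ large.
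\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{kmargins}]
Let $C\in\mathcal M_{k,d}$. We first find an extreme-value copula with the same $k$-variate margins. With $\vec Z$ and $\ell$ as in Appendix~\ref{appB}, put $\vec Z^t=\vec Z\,\1(\max_jZ_j\leq t)$. For $t$ large,
$$
\ell_t(\vec x)=\E\max_j(x_jZ_j^t/\E Z_j^t)
$$
is a stable tail dependence function. For $\vec x\in[0,1]^d$,
$$
0\leq\E\{h_{\vec x}(\vec Z)\wedge t\}-\E h_{\vec x}(\vec Z^t)\leq t\Pr(\max_jZ_j>t)\leq d.
$$
If $\vec x$ has at most $k$ nonzero components, then $\Pr\{h_{\vec x}(\vec Z)\leq z\}=e^{-\ell(\vec x)/z}$, and hence $\E h_{\vec x}(\vec Z^t)/\log t\to\ell(\vec x)$ as $t\to\infty$. In particular, $\E Z_j^t/\log t\to1$, so that $\ell_t(\vec x)\to\ell(\vec x)$ for such $\vec x$. The set $\EV$ being compact for the uniform norm, the corresponding copulas have a limit point $C^*\in\EV$, which has the same $k$-variate margins as $C$.

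Now $C(\vec u)=\Pr(N=0)$, where $N=\sum_j\1(U_j>u_j)$. For a polynomial $P$ of degree at most $k$, $\E P(N)$ takes the same value under $C$ and $C^*$. Thus $\norm{C-C^*}\leq2a_{k,d}$.

For the lower bound, note that $a_{k,d}\geq2^{-d}$, since the $d$th difference of a polynomial of degree $k<d$ vanishes. By linear programming duality, there is a signed measure $\nu$ on $\{0,\dots,d\}$ with $\sum_i|\nu(i)|=1$ and $\nu(0)=a_{k,d}$ that annihilates all polynomials of degree at most $k$. The probability laws $2\nu_+$ and $2\nu_-$ have the same first $k$ moments. Denote their common mean by $\theta d$; it is positive because $\nu_-(0)=0$.

Let shocks arrive according to a Poisson process of unit rate. Each shock hits a uniformly chosen set of coordinates, whose size has law $2\nu_+$ before time $1$ and $2\nu_-$ afterwards. Let $-X_j$ be the first time at which coordinate $j$ is hit, and let $C$ be the copula of $\vec X$. The probability that a shock of size $i$ misses a given set of $l\leq k$ coordinates is a polynomial of degree $l$ in $i$. The shocks seen by any $k$ coordinates are therefore homogeneous in time. The $k$-variate margins of $C$ are thus Marshall--Olkin copulas, and $C\in\mathcal M_{k,d}$.

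At $\vec u=(e^{-\theta},\dots,e^{-\theta})$, we have $C(\vec u)=\exp(-1+2a_{k,d})$ and $C(\vec u^2)=\exp(-2+2a_{k,d})$. Hence $3\rho(C)\geq\Delta(C)\geq2e^{-2}a_{k,d}$, which gives $\rho(C)\geq a_{k,d}/12$. The last assertion follows from $a_{k,d}\geq2^{-d}$ and the degree bounds quoted in Section~\ref{margins}.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem[Ben Ghorbal et~al.(2009)]{BGN09}
N.~Ben Ghorbal, C.~Genest, and J.~Ne\v slehov\'a. On the Ghoudi, Khoudraji, and Rivest test for extreme-value dependence. {\em Canadian Journal of Statistics}, 37:534--552, 2009.

\bibitem[Berghaus et~al.(2013)]{BBD13}
B.~Berghaus, A.~B\"ucher, and H.~Dette. Minimum distance estimators of the Pickands dependence function and related tests of multivariate extreme-value dependence. {\em Journal de la Soci\'et\'e Fran\c caise de Statistique}, 154:116--137, 2013.

\bibitem[Blais et~al.(2021)]{BFH21}
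E.~Blais, R.~Ferreira Pinto Jr., and N.~Harms. VC dimension and distribution-free sample-based testing. In {\em Proceedings of the 53rd ACM Symposium on Theory of Computing}, 2021.

\bibitem[Bogdanov et~al.(2016)]{BIVW16}
A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson. Bounded indistinguishability and the complexity of recovering secrets. In {\em Advances in Cryptology, CRYPTO 2016}. Springer, 2016.

\bibitem[Boucheron et~al.(2013)]{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart. {\em Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[B\"ucher and Kojadinovic(2014)]{BucKoj14}
A.~B\"ucher and I.~Kojadinovic. An overview of nonparametric tests of extreme-value dependence and of some related statistical procedures. arXiv:1410.6784, 2014.

\bibitem[B\"ucher and Pakzad(2024)]{BucPak24}
A.~B\"ucher and C.~Pakzad. The empirical copula process in high dimensions: Stute's representation and applications. arXiv preprint, 2024.

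\bibitem[B\"ucher et~al.(2011)]{BDV11}
A.~B\"ucher, H.~Dette, and S.~Volgushev. New estimators of the Pickands dependence function and a test for extreme-value dependence. {\em Annals of Statistics}, 39:1963--2006, 2011.

\bibitem[Buhrman et~al.(1999)]{BCWZ99}
H.~Buhrman, R.~Cleve, R.~de Wolf, and C.~Zalka. Bounds for small-error and zero-error quantum algorithms. In {\em Proceedings of the 40th IEEE Symposium on Foundations of Computer Science}, 1999.

\bibitem[de Haan(1978)]{deH78}
L.~de Haan. A characterization of multidimensional extreme-value distributions. {\em Sankhy\=a A}, 40:85--88, 1978.

\bibitem[de Wolf(2008)]{deW08}
R.~de Wolf. A note on quantum algorithms and the minimal degree of $\epsilon$-error polynomials for symmetric functions. {\em Quantum Information and Computation}, 8:943--950, 2008.

\bibitem[Durante et~al.(2007)]{DQU07}
F.~Durante, J.~J. Quesada-Molina, and M.~\'Ubeda-Flores. On a family of multivariate copulas for aggregation processes. {\em Information Sciences}, 177:5715--5724, 2007.

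\bibitem[Ghoudi et~al.(1998)]{GKR98}
K.~Ghoudi, A.~Khoudraji, and L.-P. Rivest. Propri\'et\'es statistiques des copules de valeurs extr\^emes bidimensionnelles. {\em Canadian Journal of Statistics}, 26:187--197, 1998.

\bibitem[Gudendorf and Segers(2010)]{GudSeg10}
G.~Gudendorf and J.~Segers. Extreme-value copulas. In {\em Copula Theory and Its Applications}, pages 127--145. Springer, 2010.

\bibitem[Ingster and Suslina(2003)]{IngSus03}
Yu.~I. Ingster and I.~A. Suslina. {\em Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem[Kojadinovic and Yan(2010)]{KojYan10}
I.~Kojadinovic and J.~Yan. Nonparametric rank-based tests of bivariate extreme-value dependence. {\em Journal of Multivariate Analysis}, 101:2234--2249, 2010.

\bibitem[Kojadinovic et~al.(2011)]{KSY11}
I.~Kojadinovic, J.~Segers, and J.~Yan. Large-sample tests of extreme-value dependence for multivariate copulas. {\em Canadian Journal of Statistics}, 39:703--720, 2011. arXiv:1105.2220.

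\bibitem[Linial and Nisan(1990)]{LinNis90}
N.~Linial and N.~Nisan. Approximate inclusion-exclusion. {\em Combinatorica}, 10:349--365, 1990.

\bibitem[Marshall and Olkin(1967)]{MarOlk67}
A.~W. Marshall and I.~Olkin. A multivariate exponential distribution. {\em Journal of the American Statistical Association}, 62:30--44, 1967.

\bibitem[Mossel et~al.(2015)]{MNS15}
E.~Mossel, J.~Neeman, and A.~Sly. Reconstruction and estimation in the planted partition model. {\em Probability Theory and Related Fields}, 162:431--461, 2015.

\bibitem[Talagrand(1995)]{Tal95}
M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. {\em Publications Math\'ematiques de l'IH\'ES}, 81:73--205, 1995.

\bibitem[Vershynin(2018)]{Ver18}
R.~Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
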